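# A Short Proof that Iterative Learners Can Be Made Decisive, Cautious and Weakly Monotone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jain, Kötzing, Ma and Stephan proved that decisiveness, caution and weak monotonicity do not restrict iterative learning from text. We give a short, self-contained proof of their theorem. A simulation with three cases brings any iterative learner into a state from which data of the target can lead only to finitely many states, all of them correct. A single enumeration rule then enforces the three constraints simultaneously.

## 1 Introduction

In *inductive inference*, as introduced by Gold [Gol67], a learner reads a listing of an unknown recursively enumerable language and proposes a program for it after each datum. It succeeds if its proposals converge to a correct program. An *iterative* learner [Wie76] has to compute each proposal from the preceding one and the current datum alone. It may code data into its proposals, but since it must converge, it retains only finitely many.

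One can also ask that the route to the correct program be a reasonable one. The following constraints are standard:

- a language once abandoned is never conjectured again (decisiveness) [OSW82];
- the target language, once conjectured, is never abandoned (non-U-shapedness) [BCMSW08];
- no conjecture is a proper subset of an earlier one (caution) [OSW86];
- as long as the data agree with a conjecture, later conjectures contain it (weak monotonicity) [Jan91].

Case and Moelius [CM08] proved that non-U-shapedness costs iterative learners no power. Jain, Kötzing, Ma and Stephan [JKMS16, Theorem 10] extended this to the other three constraints. We know of no other proof of the extension; Kötzing and Seidel [KS20], for instance, cite it to obtain the analogue for learners with finitely many memory states. The proof in [JKMS16] starts from the *canny* normal form of [CM08]. It defines a learner with three parameters and six cases, together with a three-branch procedure for enumerating its conjectures, and analyses the two jointly.

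We separate the simulation from the constraints. The simulation only has to reach a *settled* state: one from which data of the target lead to finitely many states, all with correct conjectures. Two parameters and three cases suffice, and the given learner need not be canny. The constraints then come from one rule which looks one update ahead and does not refer to the cases of the simulation.

Several ingredients are taken from the proof in [JKMS16], which in turn builds on [CM08]. These are the insertion argument (our Claim 2 is a version of their Claim 11), the use of a datum as a time bound, the holding back of small data, and the idea of consulting future conjectures before enumerating an element. Settled states are related to locking sequences [BB75] and strongly locking learners (see [KSS17]). The contribution here is that settled states can always be reached, and that this reduces the remaining work to a short induction. The proof assumes no result from learning theory.

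Sections 2 and 3 fix notation and the learning criteria. Section 4 contains the theorem and its proof.

## 2 Mathematical Preliminaries

We write $\mathbb N=\{0,1,2,\ldots\}$ and use $\subset$ for proper inclusion. The symbol $\downarrow$ says that a computation halts. Let $W_0,W_1,\ldots$ be an acceptable numbering of the recursively enumerable (r.e.) sets [Rog67]. By the one-one form of the S-m-n Theorem, every uniformly r.e. family $(X_s)$ has a one-one recursive function $h$ with $W_{h(s)}=X_s$. For such a family, $X_{s,t}$ is the finite part of $X_s$ enumerated within $t$ steps. Finite objects are identified with their codes.

Sequences take their values in $\mathbb N\cup\{\#\}$, where $\#$ is a pause symbol, and the *content* of a sequence is the set of numbers in it. We write $\varepsilon$ for the empty sequence, $|\sigma|$ for length, $\sigma\diamond\tau$ for concatenation, and $\rho\sqsubseteq\sigma$ if $\rho$ is a prefix of $\sigma$, possibly $\sigma$ itself.

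## 3 Learning Criteria

A *text* for an r.e. set $L$ is an infinite sequence $T$ with content $L$. Its prefix of length $n$ is $T[n]$.

An *iterative learner* $M$ consists of an initial conjecture and a partial recursive function taking a conjecture $e\in\mathbb N\cup\{?\}$ and a datum $x\in\mathbb N\cup\{\#\}$ to a conjecture $M(e,x)$. For notational convenience, $W_?=\emptyset$. Let $M^*(\varepsilon)$ be the initial conjecture and let $M^*(\sigma\diamond x)=M(M^*(\sigma),x)$.

The learner **TxtItEx**-*learns* a class $\mathcal L$ if, for every text $T$ for any $L\in\mathcal L$, the conjectures $M^*(T[n])$ are all defined and are eventually equal to one fixed index for $L$. In particular, $M^*(\sigma)$ is then defined whenever $\mathrm{content}(\sigma)\subseteq L\in\mathcal L$.

Write $E_n=W_{M^*(T[n])}$. The constraints require the following for all $i\le j\le k$:

$$
\begin{aligned}
\mathbf{Dec}:&\quad E_i=E_k\ \Rightarrow\ E_j=E_i;\\
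\mathbf{NUSh}:&\quad E_i=E_k=\mathrm{content}(T)\ \Rightarrow\ E_j=E_i;\\
\mathbf{Caut}:&\quad \text{not } E_j\subset E_i;\\
\mathbf{WMon}:&\quad \mathrm{content}(T[j])\subseteq E_i\ \Rightarrow\ E_i\subseteq E_j.
\end{aligned}
$$

**TxtItEx** also denotes the collection of all classes learnable in this sense. **TxtItDecEx** consists of the classes having a **TxtItEx**-learner which satisfies **Dec** on all texts for their members, and likewise for the other constraints.

## 4 Plain-Text Learning

We first describe the idea. A simulation of an iterative learner $M$ stores the sequence $\sigma$ which it has passed to $M$. To converge, it must forget most data on which $M$ keeps its conjecture. Such a datum may come back later, when it would move $M$ away from a correct conjecture. We would like to withhold it from $M$, but withholding infinitely many data forever could prevent learning.

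We therefore withhold such a datum only if it is at most $|\sigma|$. It waits in a queue $\alpha$ and is passed on when $\sigma$ is next extended. To make $|\sigma|$ large enough, we search the language conjectured by $M$ for elements which would move $M$, using the current datum as a time bound. This leads to a settled state.

For the constraints, a conjecture enumerates a finite set $A$ only after $A$ has appeared in every other conjecture to which a single element of $A$ would lead. From a settled state there are only finitely many conjectures to wait for, so the waiting ends.

**Theorem 1 (Jain, Kötzing, Ma and Stephan [JKMS16]).**
$$\mathbf{TxtItEx}=\mathbf{TxtItDecEx}=\mathbf{TxtItWMonEx}=\mathbf{TxtItCautEx}.$$
*Moreover, each class in* **TxtItEx** *has one iterative learner satisfying all three constraints.*

**Proof.** It suffices to prove the last statement. Let $M$ be a possibly partial **TxtItEx**-learner for $\mathcal L$. Define

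$$
\begin{aligned}
C(\sigma)&=\{x\in\mathbb N\mid M^*(\sigma\diamond x){\downarrow}=M^*(\sigma\diamond\#){\downarrow}=M^*(\sigma)\},\\
K(\sigma)&=\mathrm{content}(\sigma)\cup\bigcup_{\rho\sqsubseteq\sigma}C(\rho),\\
B_e&=\{x\in W_e\mid M(e,x){\downarrow}\ne e\}.
\end{aligned}
$$

Note that $K(\sigma)\subseteq K(\sigma')$ for $\sigma\sqsubseteq\sigma'$. Let $V(\sigma)=W_e$ if $M$ converges to $e$ on $\sigma\diamond\#^\infty$, and let $V(\sigma)=\emptyset$ otherwise. This convergence can be recognised, since it occurs as soon as one of the added pauses leaves the conjecture unchanged. Hence the sets $V(\sigma)$, like the sets $B_e$, are uniformly r.e.

**Claim 2.** *If $L\in\mathcal L$, $\mathrm{content}(\sigma)\subseteq L\subseteq K(\sigma)$ and $L\setminus C(\sigma)$ is finite, then $V(\sigma)=L$.*

Each element of $L\setminus C(\sigma)$ missing from $\sigma$ belongs to $C(\rho)$ for some $\rho\sqsubseteq\sigma$. Insert it directly after $\rho$, where it leaves the conjecture of $M$ unchanged. These finitely many insertions give a sequence $\sigma'$ with $M^*(\sigma')=M^*(\sigma)$. Let $U$ be a text for $L\cap C(\sigma)$. Then $\sigma'\diamond U$ is a text for $L$, so $M$ converges to an index for $L$ on it, and thus also on $\sigma\diamond U$. If $C(\sigma)=\emptyset$, then $U=\#^\infty$. Otherwise $M$ converges to $M^*(\sigma)$ on both $\sigma\diamond U$ and $\sigma\diamond\#^\infty$. Either way $V(\sigma)=L$, which proves Claim 2.

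*The simulation.* A *state* is a pair $s=(\sigma,\alpha)$ of finite sequences. Put $D_s=\mathrm{content}(\sigma\diamond\alpha)$ and $V_s=V(\sigma)$. The next state on datum $x$ is given by the first applicable case below, where $e=M^*(\sigma)$:

$$
\delta(s,x)=
\begin{cases}
(\sigma,\alpha), & \text{(i) if } x\in D_s\cup\{\#\}\text{ or }\big[x\in C(\sigma)\text{ and }B_{e,x}\subseteq\{0,\ldots,|\sigma|\}\big];\\
(\sigma,\alpha\diamond x), & \text{(ii) if } x\in K(\sigma)\text{ and }x\le|\sigma|;\\
(\sigma\diamond\alpha\diamond x\diamond\#,\ \varepsilon), & \text{(iii) otherwise.}
\end{cases}
$$

To evaluate the conditions, compute $M^*(\rho\diamond x)$ and $M^*(\rho\diamond\#)$ for all $\rho\sqsubseteq\sigma$, leaving $\delta(s,x)$ undefined if one of these computations diverges. Thus $\delta$ is partial recursive, and it is defined whenever $D_s\subseteq L\in\mathcal L$ and $x\in L\cup\{\#\}$. Every change of state records the datum which caused it:

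$$
\delta(s,x)=r\ne s\quad\Longrightarrow\quad x\in\mathbb N\setminus D_s\ \text{ and }\ D_r=D_s\cup\{x\}. \tag{1}
$$

Fix $L\in\mathcal L$ and a text $T$ for $L$. Let $s_0=(\varepsilon,\varepsilon)$ and $s_{n+1}=\delta(s_n,T(n))$, and write $s_n=(\sigma_n,\alpha_n)$. Induction on $n$ gives

$$
D_{s_n}\subseteq\mathrm{content}(T[n])\subseteq K(\sigma_n). \tag{2}
$$

**Claim 3.** *The sequence $s_0,s_1,\ldots$ converges.*

Suppose that case (iii) applies infinitely often. Let $U=u_0\diamond u_1\diamond\cdots$, where

$$
u_n=\begin{cases}
\alpha_n\diamond T(n)\diamond\#, & \text{if (iii) applies at step } n;\\
T(n), & \text{if (iii) does not apply and } T(n)\in C(\sigma_n);\\
\varepsilon, & \text{otherwise.}
\end{cases}
$$

Since $M$ is iterative, induction gives $M^*(u_0\diamond\cdots\diamond u_{n-1})=M^*(\sigma_n)$. At its first occurrence in $T$, each element of $L$ enters either $U$ or the queue, and the queue enters $U$ at the next use of (iii). So $U$ is a text for $L$, and $M$ converges on $U$ to an index $e$ for $L$.

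Every symbol $y$ of $U$ after the point of convergence satisfies $M(e,y)=e$. This covers all but finitely many elements of $W_e=L$, so $B_e$ is finite. Choose a step $n$ using (iii) so late that $u_n$ lies after the point of convergence and $B_e\subseteq\{0,\ldots,|\sigma_n|\}$. Then $M^*(\sigma_n)=e$. As $T(n)$ and $\#$ both occur in $u_n$, we have $T(n)\in C(\sigma_n)$. Hence (i) applies at step $n$, a contradiction.

Therefore $\sigma_n$ converges to some $\sigma$. After that, (ii) applies at most $|\sigma|+1$ times by (1). This proves Claim 3.

A state is *reachable* from $s$ if $\delta$ leads to it from $s$ on a finite, possibly empty, sequence of elements of $L$. Call $s$ *settled* if only finitely many states $r$ are reachable from $s$ and all of them satisfy $D_r\subseteq L=V_r$.

**Claim 4.** *The limit $s=(\sigma,\alpha)$ of $s_0,s_1,\ldots$ is settled.*

By (2), $D_s\subseteq L\subseteq K(\sigma)$. Every state $r=(\sigma',\alpha')$ reachable from $s$ has $\sigma\sqsubseteq\sigma'$, and so satisfies $D_r\subseteq L\subseteq K(\sigma')$.

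Suppose that $L$ is finite. Then Claim 2 gives $V_r=L$ for all these states. By (1), each of them is reached on a repetition-free sequence over $L$, so there are finitely many.

Suppose that $L$ is infinite, and let $e=M^*(\sigma)$. All but finitely many $x\in L$ lie outside $D_s$ and are read in state $s$ without changing it. They therefore satisfy the bracketed condition in (i). It follows that $L\setminus C(\sigma)$ is finite and, since these $x$ are unbounded, that $B_e\subseteq\{0,\ldots,|\sigma|\}$. Claim 2 gives $V(\sigma)=L$. Since $C(\sigma)\neq\emptyset$, we have $M(e,\#)=e$, so $W_e=V(\sigma)=L$ and
$$L\setminus C(\sigma)=B_e\subseteq\{0,\ldots,|\sigma|\}.$$
Consequently, in any state with first component $\sigma$, the elements of $L\cap C(\sigma)$ fall under (i) and the other elements of $L$ fall under (i) or (ii). Every state reachable from $s$ thus has first component $\sigma$, and its queue extends $\alpha$ by distinct numbers at most $|\sigma|$. This proves Claim 4.

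*The conjectures.* Let $A_{s,t}=D_s\cup V_{s,t}$. For fixed $s$, these finite sets form an ascending chain with union $D_s\cup V_s$. We enumerate sets $H_s$ for all states $s$ simultaneously. Each $H_s$ receives $D_s$. It also receives each set $A_{s,t}$ for which the following condition is observed to hold:

$$
\text{for every } x\in A_{s,t}:\quad \delta(s,x){\downarrow}\ \text{ and }\ \big[\,\delta(s,x)=s\ \text{ or }\ A_{s,t}\subseteq H_{\delta(s,x)}\,\big]. \tag{R}
$$

In that case we say that $s$ *releases* $A_{s,t}$. Condition (R) asks only that finitely many computations halt and that finitely many elements have been enumerated. So dovetailing over all pairs $(s,t)$ gives a uniformly r.e. family $(H_s)$ in which $s$ releases $A_{s,t}$ exactly if (R) is true.

**Claim 5.** (a) *If $\delta(s,x)=r\ne s$ and $x\in H_s$, then $H_s\subseteq H_r$.*
(b) *If $s$ is settled, then $H_s=L$.*

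For (a), let $y\in H_s$. By (1), $x\notin D_s$, so $x$ belongs to a set released by $s$. The sets released by $s$ form a chain and all contain $D_s$, so one of them contains both $x$ and $y$. Condition (R) for this set, applied to $x$, gives $y\in H_r$.

For (b), use induction on the number of states reachable from $s$. Let $x\in L$. Then $r=\delta(s,x)$ is defined and settled. If $r\ne s$, then $s$ is not reachable from $r$ by (1), so fewer states are reachable from $r$ and hence $H_r=L$. Since every $A_{s,t}$ is a subset of $L$, condition (R) holds for every $t$. Thus $H_s=D_s\cup V_s=L$, which proves Claim 5.

*The learner.* Take a one-one recursive $h$ with $W_{h(s)}=H_s$. Let $N$ have initial conjecture $h((\varepsilon,\varepsilon))$ and let $N(h(s),x)=h(\delta(s,x))$. This is an iterative learner, and its definition does not depend on $L$ or $T$. On $T$ it outputs $h(s_0),h(s_1),\ldots$, which converges to an index for $L$ by Claims 3, 4 and 5(b).

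Write $E_n=H_{s_n}$. For $i\le j$ we have

$$
D_{s_j}\subseteq E_i\quad\Longrightarrow\quad E_i\subseteq E_{i+1}\subseteq\cdots\subseteq E_j. \tag{3}
$$

Indeed, let $i\le n<j$ and assume inductively that $E_i\subseteq E_n$. If $s_{n+1}=s_n$, then $E_{n+1}=E_n$. Otherwise (1) gives $T(n)\in D_{s_j}\subseteq E_i\subseteq E_n$, and Claim 5(a) gives $E_n\subseteq E_{n+1}$.

All three constraints follow from (3), because $D_{s_n}$ is contained in both $\mathrm{content}(T[n])$ and $E_n$. Let $i\le j\le k$.

- **WMon.** If $\mathrm{content}(T[j])\subseteq E_i$, then $D_{s_j}\subseteq E_i$, so $E_i\subseteq E_j$.
- **Caut.** If $E_j\subseteq E_i$, then $D_{s_j}\subseteq E_i$, so $E_i=E_j$.
- **Dec.** If $E_i=E_k$, then $D_{s_k}\subseteq E_i$, so $E_i\subseteq E_j\subseteq E_k=E_i$. □

Since **Dec** implies **NUSh**, the proof also yields the earlier result.

**Corollary 6 (Case and Moelius [CM08]).** $\mathbf{TxtItNUShEx}=\mathbf{TxtItEx}$.

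## 5 Conclusion

Theorem 1 rests on two separate facts. Every iterative learner can be simulated so that it ends in a settled state, and rule (R) enforces the constraints while preserving the conjectures of settled states.

The first fact cannot be strengthened so that the final state is the only reachable one. The simulation would then be sink-locking, and every class in **TxtItEx** would have a strongly non-U-shaped iterative learner by [JKMS16, Theorem 8 and Corollary 9], contrary to a result of Case and Kötzing [CK10]. Allowing finitely many reachable states avoids this obstacle and still supports the induction in Claim 5.
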